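# Tangential Wasserstein Projections for Arbitrary Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tangential Wasserstein projections when the target measure need not be regular, as happens with mixed discrete and continuous outcomes. Every target has a unique metric projection onto the closed generalized geodesic convex hull of the controls, with no choice of transport plans. The existing plug-in weights are not consistent in general, and we characterize the targets for which they are. A convex quadratic program over nearly optimal plans is strongly consistent for all measures with finite second moments. For bounded measures we prove finite-sample bounds for the weights and the projection. They are minimax optimal up to logarithms for measures carried by finitely many affine subspaces of $\mathbb R^d$ of dimension $4\le k<d$.

## 1. Introduction

Many statistical procedures replicate one unit by a weighted average of others. In synthetic controls with individual-level data, each unit is a probability measure on $\mathbb R^d$. Gunsilius, Hsieh and Lee (2022), henceforth GHL, proposed to form the average in the Wasserstein tangent space at the target. They compute an optimal plan from the target to each control, reduce it to a vector field by barycentric projection, and run a constrained regression. Their Propositions 2.1 and 2.2 identify the result as a metric projection, unique once the plans are fixed. Their Proposition 3.1 and its corollary state that the plug-in weights and projection are consistent in probability under finite second moments. We refer throughout to the arXiv version of their paper.

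Much of the method's appeal is that the target may be singular. The Medicaid application in GHL, for instance, combines binary and continuous outcomes. Singular targets raise two difficulties. Optimal plans need not be unique, so the projection can depend on an arbitrary choice. They can also split mass, whereas an optimal matching of two samples does not. The empirical barycentric projection then keeps noise that the population version averages out. For this reason the consistency statement of GHL fails in its stated generality: in Section 4.1 the true weight is $4/5$ and the plug-in weight converges to $2/3$.

Subsequent theory does not cover this situation. The closest results on weights are those of Werenski et al. (2022, 2024), who obtain rates for densities bounded above and below with smooth transport maps. Kono (2026) proves limit laws for functionals of smooth maps. Cazelles et al. (2026) estimate discontinuous maps from a source with bounded density. Segers (2022) proves graphical consistency of plans, and Ford (2026) proves sharp stability of plans when one marginal has a Frostman exponent above $d-1$. These results either use a regular source or control plans in a topology in which the barycentric projection is discontinuous.

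This article treats arbitrary targets. Proposition 2.1 removes the choice of plans and projects onto a set containing all the hulls considered by GHL. Proposition 3.1 determines exactly when their estimator is consistent. Our main result, Proposition 3.2, gives estimators that converge almost surely, and in $W_2$, under second moments alone. Neither the plans nor the weights need to be unique. Propositions 3.3 and 3.4 add finite-sample bounds and matching lower bounds, and show that no uniform rate exists without further restrictions.

The idea is to run the regression over all nearly optimal empirical plans. Selecting a least-norm approximate solution is the residual method of inverse problems (Morozov, 1984), and enlarged level sets are standard in partial identification (Chernozhukov et al., 2007). Minimizing the norm of a barycentric projection over *all* plans is the weak transport problem of Gozlan et al. (2017), whose stability was proved by Backhoff-Veraguas et al. (2020). That problem has a different solution in general. Our task is to let the tolerance vanish at a speed that works for every distribution.

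## 2. Methodology

### 2.1. Plans and tangent vectors

Let $\mathscr P_2$ be the set of probability measures on $\mathbb R^d$ with finite second moments, and let $\Gamma(P,Q)$ be the set of couplings of $P$ and $Q$. We write $Pf=\int f\,dP$ and $h(P,Q)=\max_{\gamma\in\Gamma(P,Q)}\int x\cdot y\,d\gamma$. The *excess* of $\gamma\in\Gamma(P,Q)$ is
$$\operatorname{ex}(\gamma)=h(P,Q)-\int x\cdot y\,d\gamma=\frac12\Big(\int|x-y|^2d\gamma-W_2^2(P,Q)\Big).$$
Its barycentric projection is $b_\gamma(x)=\int y\,d\gamma_x(y)$, where $\gamma_x$ is the conditional law of $y$ given $x$. We put $u_\gamma=b_\gamma-\mathrm{Id}$.

Fix a target $P_0$ and controls $P_1,\dots,P_J$ in $\mathscr P_2$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P_0;\mathbb R^d)$, and let $\Delta^J$ be the probability simplex. For $t\ge0$ define the convex sets
$$\mathcal K_j(t)=\{u_\gamma:\gamma\in\Gamma(P_0,P_j),\ \operatorname{ex}(\gamma)\le t\}.$$
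GHL fix elements $w_j\in\mathcal K_j(0)$, solve
$$\min_{\lambda\in\Delta^J}\Big\|\sum_j\lambda_jw_j\Big\|^2,\tag{2.1}$$
and push $P_0$ forward by $\mathrm{Id}+\sum_j\lambda_jw_j$.

The choice of $w_j$ matters even for one control. If $P_0$ is uniform on $\{\pm e_1\}$ and $P_1$ is uniform on $\{\pm e_2\}$, every coupling is optimal. The output can then be the uniform law on $\{\pm se_2\}$ for any $s\in[0,1]$.

### 2.2. Projections without a choice of plans

Call a pair of random vectors optimal if its law is an optimal plan. A set $\mathcal S\subseteq\mathscr P_2$ is *$P_0$-convex* if it contains the law of $(1-t)Y+tY'$, $t\in[0,1]$, whenever $X\sim P_0$, the pairs $(X,Y)$ and $(X,Y')$ are optimal, and the laws of $Y,Y'$ lie in $\mathcal S$. These curves are the generalized geodesics of Ambrosio et al. (2008, Section 9.2). Let $\mathcal H$ be the smallest $W_2$-closed, $P_0$-convex set containing the controls.

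We replace (2.1) by
$$\min\Big\{\Big\|\sum_j\lambda_jw_j\Big\|^2:\ \lambda\in\Delta^J,\ w_j\in\mathcal K_j(0)\Big\}.\tag{2.2}$$

**Proposition 2.1 (Unique projection).** *The minimum in (2.2) is attained, and all minimizers give the same field $v^*=\sum_j\lambda_jw_j$. The set $\mathcal H$ contains $(\mathrm{Id}+\sum_j\lambda_jw_j)_\#P_0$ for all feasible $(\lambda,w)$. The measure $P_\pi=(\mathrm{Id}+v^*)_\#P_0$ satisfies*
$$W_2^2(P_0,Q)\ge W_2^2(P_0,P_\pi)+W_2^2(P_\pi,Q)\qquad\text{for all }Q\in\mathcal H.$$
*In particular, $P_\pi$ is the unique metric projection of $P_0$ onto $\mathcal H$.*

We write $\Lambda^*$ for the set of optimal weights in (2.2).

One can also make a canonical choice for each control separately. Let $u_j$ be the least-norm element of $\mathcal K_j(0)$, in analogy with minimal subgradients in Wasserstein space (Ambrosio et al., 2008, Chapter 10). Put $b_j=\mathrm{Id}+u_j$ and $G_{jl}=\langle u_j,u_l\rangle$. Solving (2.1) with $w_j=u_j$ gives a set of weights $\Lambda^\circ$, a unique field $v^\circ$, and a measure $P^\circ=(\mathrm{Id}+v^\circ)_\#P_0$. When the optimal plans are unique, both constructions equal that of GHL.

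### 2.3. Estimation from nearly optimal plans

Let $\hat P_j$ be the empirical measure of $N_j$ independent draws from $P_j$, $0\le j\le J$. Put $N=\min_jN_j$, and regard each $N_j$ as a function of $N$ when taking limits. Let $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ refer to $L^2(\hat P_0;\mathbb R^d)$, and define $\hat{\mathcal K}_j(t)$ from $(\hat P_0,\hat P_j)$. We fix Borel versions of all population fields.

Given a tolerance $\varepsilon>0$, the *joint estimator* solves
$$\min\Big\{\Big\|\sum_j\lambda_jw_j\Big\|_N^2:\ \lambda\in\Delta^J,\ w_j\in\hat{\mathcal K}_j(\varepsilon)\Big\}.\tag{2.3}$$
It returns weights $\hat\lambda$, a field $\hat v$, and $\hat P_\pi=(\mathrm{Id}+\hat v)_\#\hat P_0$. Write $w_j=u_{\gamma_j}$ and take $\lambda$ and the matrices $\lambda_j\gamma_j$ as variables. The constraints and the field are then linear, so (2.3) is a convex quadratic program.

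The *two-step estimator* first computes the least-norm element $\hat u_j$ of each $\hat{\mathcal K}_j(\varepsilon)$. It then minimizes $\|\sum_j\lambda_j\hat u_j\|_N$ over $\Delta^J$ and returns $\hat\lambda^\circ$, $\hat v^\circ$ and $\hat P^\circ$. The *plug-in estimator* of GHL runs this regression with arbitrary elements of $\hat{\mathcal K}_j(0)$ instead.

## 3. Statistical properties of the weights and the projection

We begin with the exact scope of the plug-in estimator.

**Proposition 3.1 (Consistency of the plug-in weights).** *Let all sample sizes equal $N$. For $P_0\in\mathscr P_2$ the following are equivalent.*

*(i) For every finite family of controls with unique optimal plans and unique optimal weights $\lambda^*$, and every choice of empirical optimal plans, the plug-in weights converge to $\lambda^*$ in probability.*

*(ii) Every convex function $\mathbb R^d\to\mathbb R$ is differentiable at $P_0$-almost every point that is not an atom of $P_0$.*

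Condition (ii) holds for mixtures of a discrete and an absolutely continuous measure. It fails whenever the non-atomic part of $P_0$ charges a hyperplane, and hence whenever one outcome is discrete and another is continuous. Our estimators need no such condition.

**Proposition 3.2 (Universal strong consistency).** *Let $P_0,\dots,P_J\in\mathscr P_2$ be arbitrary. Let $\varepsilon=\varepsilon_N\to0$ with $\varepsilon_N\ge N^{-1/(2d+2)}$. Then almost surely, for every choice of minimizers,*
$$\operatorname{dist}(\hat\lambda,\Lambda^*)\to0,\qquad\|\hat v-v^*\|_N\to0,\qquad W_2(\hat P_\pi,P_\pi)\to0.$$
*The same holds for $(\hat\lambda^\circ,\hat v^\circ,\hat P^\circ)$ with limits $(\Lambda^\circ,v^\circ,P^\circ)$.*

The tolerance does not depend on the tails, although second moments give no rate for $W_2(\hat P_j,P_j)$.

Rates are governed by how much a nearly optimal plan can change the inner products in the regression. Define
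$$\omega(t)=\max_{j,l}\ \sup_{w\in\mathcal K_j(t)}|\langle w-u_j,u_l\rangle|.$$
Unique optimal plans give $\omega(0)=0$. Whenever $\omega(0)=0$, Pythagoras' theorem gives $\Lambda^\circ=\Lambda^*$ and $P^\circ=P_\pi$, and Lemma A.1 gives $\omega(t)\to0$ as $t\to0$. For $J\ge2$ put
$$\kappa=\min\Big\{a^\top Ga:|a|_1=1,\ \sum_ja_j=0\Big\},\qquad r_N=\begin{cases}N^{-1/2},&k\le3,\\N^{-1/2}\log(1+N),&k=4,\\N^{-2/k},&k\ge5.\end{cases}$$

**Proposition 3.3 (Finite-sample bounds).** *Suppose each of $P_0,\dots,P_J$ is supported in the centered ball of radius $R$ and in some union of $M$ affine subspaces of dimension $k\ge1$. There is $C=C(R,k,M)$ with the following property. Let $\beta\in(0,1/2)$,*
$$\varepsilon\ge C\Big(r_N+\sqrt{\log(J/\beta)/N}\Big),\qquad\delta=\omega(\varepsilon)+\varepsilon,$$
*and $\lambda^\circ\in\Lambda^\circ$. With probability at least $1-\beta$,*
$$\max_j\|\hat u_j-u_j\|_N^2\le7\delta,\qquad\kappa\,|\hat\lambda^\circ-\lambda^\circ|_1\le14\delta,\qquad W_2(\hat P^\circ,P^\circ)\le11\sqrt\delta.$$

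Taking $k=d$ and $M=1$ covers all bounded measures. For mixed data, $k$ is the number of continuous outcomes. The weights converge at the square of the rate for the fields, and the estimator does not use $\omega$.

For the lower bound, call $\Omega:(0,\infty)\to(0,\infty)$ a *modulus* if $\Omega$ is nondecreasing, $\Omega(t)/t$ is nonincreasing, and $\Omega(1)=1$. Let $\mathcal M(k,\Omega)$ consist of the triples $(P_0,P_1,P_2)$ that satisfy the support condition above with $R=3$ and $M=2$, have unique optimal plans, and obey $\kappa\ge1$ and $\omega\le\Omega$.

**Proposition 3.4 (Lower bounds).** *Let $1\le k<d$ and let $\Omega$ be a modulus. Assume $k\ge3$ or $\Omega\equiv1$, and put $\rho_N=\Omega((N\log N)^{-2/k})$. There is $c=c(k)>0$ such that, for large $N$, all estimators $\tilde\lambda,\tilde P$ based on three independent samples of size $N$ satisfy*
$$\sup_{\mathcal M(k,\Omega)}\Pr\big(|\tilde\lambda-\lambda^*|_1\ge c\rho_N\big)\ge\tfrac13,\qquad\sup_{\mathcal M(k,\Omega)}\Pr\big(W_2^2(\tilde P,P_\pi)\ge c\rho_N\big)\ge\tfrac13.$$

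The case $\Omega\equiv1$ shows that no estimator is uniformly consistent when $d\ge2$, even with bounded supports, unique plans and a well-conditioned regression. Since $\Omega(t)/t$ is nonincreasing, the two propositions also give the following.

**Corollary 3.1 (Minimax rates).** *Let $4\le k<d$ and $\varepsilon=C'r_N$ with $C'=C'(k)$ large. Simultaneously for all moduli $\Omega$, the two-step estimator is minimax optimal in probability over $\mathcal M(k,\Omega)$, up to a power of $\log N$. For $k\ge5$ and $\Omega(t)=t^\alpha$, $0<\alpha\le1$, the minimax error of the weights and the minimax squared $W_2$ error of the projection both lie between constant multiples of $(N\log N)^{-2\alpha/k}$ and $N^{-2\alpha/k}$.*

## 4. Examples

### 4.1. A binary and a continuous outcome

Let $x=(a,z)$ have law $P_j=\mathrm{Bernoulli}(p_j)\otimes\mathrm{Unif}[0,1]$, with $(p_0,p_1,p_2)=(\frac12,\frac34,0)$. The cost separates, so the unique optimal plans keep $z$ fixed and move $a$ monotonically. Thus $u_1=\frac12(1-a)e_1$ and $u_2=-ae_1$. This gives $G=\operatorname{diag}(\frac18,\frac12)$ and $\lambda^*=(\frac45,\frac15)$.

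For independent samples of equal size, distinct matchings almost surely have distinct costs. Each empirical optimal plan is therefore a unique matching. By (A.3) below, the plug-in Gram matrix converges to $\operatorname{diag}(\frac14,\frac12)$, and the plug-in weights converge to $(\frac23,\frac13)$. Both of our estimators converge to $\lambda^*$.

### 4.2. Rates for discrete and mixed outcomes

**Proposition 4.1.** *(a) If all measures have finite support and the optimal plans are unique, then $\omega(t)=O(t)$.*

*(b) Let all measures have bounded support in $\{0,1\}\times\mathbb R^k$. Assume that the functions $p_j(z)=P_j(a=1\mid z)$ are Lipschitz, with $p_0$ bounded away from $0$ and $1$. Assume that the $z$-marginal of $P_0$ is pushed to that of $P_j$ by $T_j=\nabla\varphi_j$, where $\varphi_j$ is strongly convex on $\mathbb R^k$ with Lipschitz gradient. If no function $p_j\circ T_j-p_0$ changes sign, then $\omega(t)=O(\sqrt t)$.*

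Proposition 3.3 gives the weights the rate $N^{-1/2}$ in case (a) and $r_N^{1/2}$ in case (b). Case (b) allows dependent outcomes and includes Section 4.1.

## 5. Conclusion

Tangential projections can be defined uniquely and estimated consistently for all measures with finite second moments. It suffices to let the regression range over nearly optimal plans. For bounded measures the modulus $\omega$ controls the error of the two-step estimator. We have not closed the logarithmic gap in Corollary 3.1, and we do not claim that the rates are sharp for $k\le3$ or $k=d$.

## Appendix A. Proofs

We use standard facts from Villani (2003): gluing, Kantorovich duality, and cyclical monotonicity of the supports of optimal plans. Convergence in $W_2$ is weak convergence with uniformly integrable second moments, and empirical measures converge almost surely in $W_2$.

**Lemma A.1.** *(a) If $\gamma_n\in\Gamma(P_0,P_j)$ and $\operatorname{ex}(\gamma_n)\to0$, then a subsequence converges in $W_2$ to an optimal plan $\gamma$. Along it, $\langle u_{\gamma_n},w\rangle\to\langle u_\gamma,w\rangle$ for all $w\in L^2(P_0)$.*

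*(b) Fix countably many $w\in L^2(P_0)$. Almost surely, the same holds for these $w$, with $\langle u_{\gamma_N},w\rangle_N$ on the left, for every sequence or subsequence $\gamma_N\in\Gamma(\hat P_0,\hat P_j)$ with vanishing excess.*

*Proof.* The marginals converge in $W_2$, so the plans are precompact in $W_2$. Continuity of $h$ makes every limit optimal. The inner product equals $\int w(x)\cdot(y-x)\,d\gamma_n$, which converges if $w$ is bounded and continuous. Replacing a general $w$ by such a function $g$ costs at most a constant times $\|w-g\|$, or $\|w-g\|_N$ in (b). The strong law gives $\|w-g\|_N\to\|w-g\|$ for all $g$ in a countable dense family. ∎

### Proof of Proposition 2.1

*Step 1: The least-norm field.* The set $\mathcal C$ of feasible fields in (2.2) is the convex hull of $\bigcup_j\mathcal K_j(0)$. By Lemma A.1 it is closed. Hence it has a unique least-norm element $v^*$, and
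$$\langle w,v^*\rangle\ge\|v^*\|^2\qquad(w\in\mathcal C).\tag{A.1}$$

*Step 2: Membership in $\mathcal H$.* Let $(X,Y)$ and $(X,Y')$ be optimal with $X\sim P_0$, and let $Q_t$ be the law of $Y_t=(1-t)Y+tY'$. For any $P\in\mathscr P_2$, gluing to $Y_t$ an optimal partner with law $P$ shows that
$$h(P,Q_t)\le(1-t)h(P,Q_0)+t\,h(P,Q_1).\tag{A.2}$$
At $P=P_0$ the right side is $E[X\cdot Y_t]$. So equality holds there, and $(X,Y_t)$ is optimal.

By induction, $\mathcal H$ contains the law of every finite convex combination of vectors that have control laws and are optimally coupled with $X$. Given optimal plans $\gamma_j$, draw $Y_{j1},\dots,Y_{jn}$ from $(\gamma_j)_X$, independently given $X$. Then $\sum_j\lambda_jn^{-1}\sum_iY_{ji}\to\sum_j\lambda_jb_{\gamma_j}(X)$ in $L^2$. Since $\mathcal H$ is closed, it contains $(\mathrm{Id}+w)_\#P_0$ for all $w\in\mathcal C$.

*Step 3: The inequality.* Let $\mathcal S$ consist of those $Q$ for which some $\lambda\in\Delta^J$ satisfies
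$$h(P,Q)\le\sum_j\lambda_jh(P,P_j)\quad\text{for all }P\in\mathscr P_2,\text{ with equality at }P=P_0.$$
This set contains the controls. It is closed by compactness of $\Delta^J$, and $P_0$-convex by (A.2). Hence $\mathcal H\subseteq\mathcal S$.

Take $Q\in\mathcal S$ with weights $\lambda$, and an optimal pair $(X,Y)$ for $(P_0,Q)$. For $t>0$ put $P^t=(\mathrm{Id}-tv^*)_\#P_0$. By gluing, $h(P^t,P_j)$ is the maximum of $\int(x-tv^*(x))\cdot y\,d\gamma$ over $\Gamma(P_0,P_j)$. Comparing a maximizer $\gamma_j^t$ with an optimal plan gives $\operatorname{ex}(\gamma_j^t)=O(t)$. Moreover,
$$h(P_0,Q)-tE[v^*(X)\cdot Y]\le h(P^t,Q)\le\sum_j\lambda_jh(P^t,P_j)\le h(P_0,Q)-t\sum_j\lambda_j\langle v^*,b_{\gamma_j^t}\rangle.$$
Cancel $h(P_0,Q)$, divide by $t$, and let $t\to0$. Lemma A.1 and (A.1) yield $E[v^*(X)\cdot(Y-X)]\ge\|v^*\|^2$. Therefore
$$W_2^2(P_0,Q)\ge\|v^*\|^2+E|Y-X-v^*(X)|^2\ge W_2^2(P_0,P_\pi)+W_2^2(P_\pi,Q).\qquad∎$$

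### Proof of Proposition 3.1

*Step 1: The error of the empirical field.* Let $\gamma$ be the unique optimal plan to a control, and let $\hat\gamma$ be an empirical optimal plan. Let $S$ be the set of atoms of $P_0$. We claim that almost surely
$$\limsup_N\|u_{\hat\gamma}-u_\gamma\|_N^2\le\sigma^2:=\int_{S^c\times\mathbb R^d}|y-b_\gamma(x)|^2d\gamma,\tag{A.3}$$
with convergence to $\sigma^2$ if the $\hat\gamma$ are matchings.

By Lemma A.1, $\hat\gamma\to\gamma$ in $W_2$ and $\langle b_{\hat\gamma},b_\gamma\rangle_N\to\|b_\gamma\|^2$. For $a\in S$, any weak limit of the restrictions of $\hat\gamma$ to $\{a\}\times\mathbb R^d$ is dominated by $\gamma$, is carried by that set, and has mass $P_0(\{a\})$. It thus equals the restriction of $\gamma$. Since $|y|^2$ is uniformly integrable and $\hat P_0(S\setminus F)\to P_0(S\setminus F)$ for finite $F\subseteq S$, we obtain
$$\int_S|b_{\hat\gamma}|^2d\hat P_0\to\int_S|b_\gamma|^2dP_0,\qquad\int_{S^c\times\mathbb R^d}|y|^2d\hat\gamma\to\int_{S^c}|b_\gamma|^2dP_0+\sigma^2.$$
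Jensen's inequality gives $\int_{S^c}|b_{\hat\gamma}|^2d\hat P_0\le\int_{S^c\times\mathbb R^d}|y|^2d\hat\gamma$. Equality holds for matchings, because almost surely no point of $S^c$ is drawn twice. Expanding the square proves the claim.

*Step 2: (ii) implies (i).* For large $n$, the set $\operatorname{supp}\gamma\cap\{|y|\le n\}$ is nonempty and cyclically monotone. Rockafellar's construction places it in the subdifferential of an $n$-Lipschitz convex function on $\mathbb R^d$. Applying (ii) for every $n$ shows that $\gamma_x$ is a point mass for almost every $x\notin S$. So $\sigma=0$ for each control, the Gram matrices converge, and their minimizers converge to the unique $\lambda^*$.

*Step 3: (i) implies (ii).* We adapt the splitting construction of Gigli (2011). Suppose a convex $\varphi$ is nondifferentiable on a bounded Borel set $E\subseteq S^c$ with $P_0(E)>0$. Modifying $\varphi$ outside a large ball, we may take it Lipschitz. Choose Borel selections $g_\pm$ of $\partial\varphi$ that differ on $E$, for instance the lexicographic extremes.

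Let $P_1$ be the law of $Y=X+g_\pm(X)+c$, where $X\sim P_0$, the sign is independent and fair, and $c$ makes $E[Y-X]=e_1$. The pair $(X,Y)$ lies in the subdifferential of the strictly convex function $|x|^2/2+\varphi(x)+c\cdot x$. It is therefore optimal, and every optimal plan lies in that subdifferential. There $x$ is a function of $y$, so the plan is unique. It has $\sigma^2>0$.

Let $P_2$ be the translate of $P_0$ by $-e_1$, whose plan is unique and has $\sigma=0$. Then $G_{22}=1$, $G_{12}=-1$, and $\lambda_1^*=2/(G_{11}+3)$. Use optimal matchings as empirical plans. By Step 1 and Lemma A.1, the Gram matrix converges to $G+\operatorname{diag}(\sigma^2,0)$. The first plug-in weight thus converges to $2/(G_{11}+\sigma^2+3)\ne\lambda_1^*$. ∎

### Proof of Proposition 3.2

The main point is that the field of *every* optimal plan can be recovered within the tolerance.

**Lemma A.2.** *Let $\gamma\in\Gamma(P_0,P_j)$ be optimal and let $\varepsilon_N$ be as in Proposition 3.2. Almost surely there are $\tilde\gamma_N\in\Gamma(\hat P_0,\hat P_j)$ with $\operatorname{ex}(\tilde\gamma_N)=o(\varepsilon_N)$ and $\|b_{\tilde\gamma_N}-b_\gamma\|_N\to0$.*

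*Proof. Step 1: Cell frequencies.* Partition $\mathbb R^d$ into congruent cubes of diameter $s=\varepsilon^{5/4}$. Put $D(\mu,\nu)=\sum_A|\mu(A)-\nu(A)|$, summing over cubes. For plans, sum over products of two cubes.

At most $C\varepsilon^{-7d/4}$ cubes meet the ball of radius $\varepsilon^{-1/2}$. Cauchy–Schwarz, the bound $N^{-1/2}\le\varepsilon^{d+1}$ and the finite second moment give
$$E\,D(\hat P_j,P_j)\le C\varepsilon^{-7d/8}N^{-1/2}+2P_j(|x|>\varepsilon^{-1/2})=o(\varepsilon).$$
By McDiarmid's inequality, $D(\hat P_j,P_j)$ exceeds its mean by $N^{-1/3}=o(\varepsilon)$ with probability at most $\exp(-N^{1/3}/2)$. The same holds for $P_0$. By Borel–Cantelli, almost surely
$$\eta:=D(\hat P_0,P_0)+D(\hat P_j,P_j)+s=o(\varepsilon).$$
Put $\rho=(\varepsilon/\eta)^{1/4}$, so that $\rho\to\infty$ and $\eta\rho^2=o(\varepsilon)$.

*Step 2: Exchanging two matchings.* Choose a large multiple $n$ of $N_0N_j$ and $n$ pairs in $\operatorname{supp}\gamma$ whose uniform law $\bar\gamma$ satisfies $D(\bar\gamma,\gamma)\le s$. Such pairs exist by the law of large numbers. View them as $n$ disjoint *red* edges, each joining an $x$-vertex to a $y$-vertex. Represent each of $\hat P_0,\hat P_j$ by $n$ equally weighted vertices. By Birkhoff's theorem some optimal plan between them is a perfect matching, whose edges we call *blue*.

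In each cube, merge as many red $x$-vertices as possible one-to-one with blue $x$-vertices. Do the same for $y$-vertices. A merged vertex has one edge of each color, and its red and blue positions are within $s$ of each other. At most $2n\eta$ vertices remain unmerged. The graph is therefore a disjoint union of alternating cycles and at most $n\eta$ alternating paths.

Call a red edge *central* if both its red positions have norm at most $\rho$. We modify the blue matching, for now measuring $\sum x\cdot y$ at red positions.

- On each cycle, replace the blue edges by the red ones. By cyclical monotonicity the sum does not decrease.
- On each path with at least two central edges, take the stretch from the first to the last of them. Label it $x_0,y_0,\dots,x_l,y_l$, with $(x_i,y_i)$ red and $(x_i,y_{i-1})$ blue. Replace its blue edges by $(x_i,y_i)$, $0<i<l$, together with $(x_l,y_0)$.

Only merged vertices are rematched, and the result is a perfect matching of the blue vertices. In the second case, cyclical monotonicity gives
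$$\sum_{i=1}^lx_i\cdot y_{i-1}+x_0\cdot y_l\le\sum_{i=0}^lx_i\cdot y_i,$$
so the sum decreases by at most $(x_l-x_0)\cdot(y_l-y_0)\le4\rho^2$.

Let $\gamma'\in\Gamma(\hat P_0,\hat P_j)$ be the new matching at blue positions. Passing between red and blue positions changes each product by at most $s(|x|+|y|+s)$. Hence
$$\operatorname{ex}(\gamma')\le4\eta\rho^2+2s\big(\hat P_0|x|+\hat P_j|y|+s\big)=o(\varepsilon).$$
The new matching contains all central edges except at most two per path. The fraction of noncentral edges is at most $\gamma(\max(|x|,|y|)>\rho-s)+s\to0$. Therefore $D(\gamma',\gamma)\to0$.

*Step 3: Averaging within cubes.* Define
$$\tilde\gamma=\sum_{A:\hat P_0(A)>0}\frac{\hat P_0|_A}{\hat P_0(A)}\otimes\gamma'(A\times\cdot).$$
This is a coupling with $\operatorname{ex}(\tilde\gamma)\le\operatorname{ex}(\gamma')+s\hat P_j|y|=o(\varepsilon)$. On each cube $A$, $b_{\tilde\gamma}$ equals the $\gamma'$-mean of $y$ given $x\in A$. For bounded Lipschitz maps $g,\chi:\mathbb R^d\to\mathbb R^d$ it follows that
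$$\hat P_0|b_{\tilde\gamma}-g|\le\sum_A\Big|\int_{A\times\mathbb R^d}(\chi(y)-g(x))\,d\gamma'\Big|+\hat P_j|\mathrm{Id}-\chi|+O(s).$$
Replacing $\gamma'$ by $\gamma$ changes the sum by $O(s+D(\gamma',\gamma))$. The resulting sum is at most $P_0|b_\gamma-g|+P_j|\mathrm{Id}-\chi|$. By the strong law,
$$\limsup_N\hat P_0|b_{\tilde\gamma}-b_\gamma|\le2P_0|b_\gamma-g|+2P_j|\mathrm{Id}-\chi|.$$
The right side tends to zero along a fixed sequence of pairs $(g,\chi)$, so the left side vanishes almost surely.

Finally, Jensen's inequality gives $\hat P_0(|b_{\tilde\gamma}|-t)_+^2\le\hat P_j(|y|-t)_+^2$ for $t\ge0$. So $|b_{\tilde\gamma}|^2$ is uniformly integrable under the measures $\hat P_0$, as is $|b_\gamma|^2$ by the strong law. This upgrades the convergence to $\|\cdot\|_N$. ∎

We now prove the proposition. Write $v^*=\sum_j\lambda_ju_{\gamma_j}$ with optimal plans $\gamma_j$. By Lemma A.2, $\sum_j\lambda_ju_{\tilde\gamma_j}$ is eventually feasible in (2.3). Hence $\limsup\|\hat v\|_N\le\|v^*\|$.

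Apply Lemma A.1(b) to $v^*$ and a countable dense subset of $L^2(P_0)$. Every subsequence has a further one along which $\hat\lambda\to\lambda'$ and the selected plans converge to optimal plans $\gamma_j'$. With $v'=\sum_j\lambda_j'u_{\gamma_j'}$, inequality (A.1) gives
$$\langle\hat v,v^*\rangle_N\to\langle v',v^*\rangle\ge\|v^*\|^2.$$
Expanding the square shows $\|\hat v-v^*\|_N\to0$. Testing against the dense subset then gives $v'=v^*$, so $\lambda'\in\Lambda^*$. This proves the first two limits. The third follows from
$$W_2(\hat P_\pi,P_\pi)\le\|\hat v-v^*\|_N+W_2\big((\mathrm{Id}+v^*)_\#\hat P_0,P_\pi\big),$$
since the last term compares $P_\pi$ with its own empirical measure.

For the two-step estimator, the case $J=1$ gives $\|\hat u_j-u_j\|_N\to0$. The Gram matrices thus converge, and all limit points of $\hat\lambda^\circ$ lie in $\Lambda^\circ$. Each of them yields the field $v^\circ$, so $\|\hat v^\circ-v^\circ\|_N\to0$. Convergence of $\hat P^\circ$ follows as above. ∎

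### Proof of Proposition 3.3

By scaling assume $R=1$, and take versions with $|b_j|\le1$. Put $h_j=h(P_0,P_j)$, $\hat h_j=h(\hat P_0,\hat P_j)$ and $\xi=\varepsilon/10$. Let $\gamma_j$ be an optimal plan with field $u_j$. Mixing any $\gamma\in\Gamma(P_0,P_j)$ with $\gamma_j$ until the excess is at most $\varepsilon$ gives
$$|\langle u_\gamma-u_j,u_l\rangle|\le\omega(\varepsilon)\big(1+\operatorname{ex}(\gamma)/\varepsilon\big).\tag{A.4}$$

*Step 1: A good event.* Uniformly bounded and uniformly Lipschitz convex functions on a cube in $\mathbb R^k$ have sup-norm entropy $O(t^{-k/2})$ at scale $t$ (Bronshtein, 1976). Apply this on each of the $M$ subspaces. As in Chizat et al. (2020), Dudley's bound gives $E\sup_f|(\hat P_j-P_j)f|=O(r_N)$, where $f$ ranges over convex $2$-Lipschitz functions on $\mathbb R^d$.

By McDiarmid's inequality and a union bound, for $C$ large the following hold together with probability at least $1-\beta$.

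- $|(\hat P_j-P_j)f|\le\xi$ for all $j$ and all such $f$.
- The same bound holds for $O(J^2)$ nonrandom functions of bounded oscillation, namely the $u_j\cdot u_l$ and the functions $f,\psi$ of Step 2.
- With $b=\mathrm{Id}+v^\circ$, the variable $W_2^2(b_\#\hat P_0,P^\circ)$ exceeds its mean by at most $\xi$.

We work on this event. Duality gives $|\hat h_j-h_j|\le2\xi$. Also $|(\hat P_0-P_0)|x|^2|\le\xi$, because $|x|^2$ on the unit ball has a convex $2$-Lipschitz extension.

*Step 2: Inner products of feasible fields.* Let $\tau=\pm\varepsilon/\delta$. By (A.4), every $\gamma\in\Gamma(P_0,P_j)$ satisfies
$$\int(x+\tau u_l(x))\cdot y\,d\gamma\le h_j+\tau\langle u_l,b_j\rangle+\varepsilon.$$
The maximum of the left side is $h((\mathrm{Id}+\tau u_l)_\#P_0,P_j)$. Take $3$-Lipschitz optimal dual potentials for this problem, with $\phi(z)+\psi(y)\ge z\cdot y$ for $|z|\le3$ and $|y|\le1$. Put $f(x)=\phi(x+\tau u_l(x))-\tau u_l(x)\cdot b_j(x)$. Then
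$$\tau u_l(x)\cdot(y-b_j(x))\le f(x)+\psi(y)-x\cdot y,\qquad P_0f+P_j\psi\le h_j+\varepsilon.$$
Integrate the first inequality against an empirical plan of excess at most $\varepsilon$. The right side is at most $2\varepsilon+4\xi\le3\varepsilon$. Using both signs of $\tau$ gives
$$|\langle w-u_j,u_l\rangle_N|\le3\delta\qquad\text{for all }w\in\hat{\mathcal K}_j(\varepsilon).\tag{A.5}$$

*Step 3: A feasible field of small norm.* This step uses the duality argument of weak transport (Gozlan et al., 2017). For $\theta\in[0,1]$ and $\gamma\in\Gamma(\hat P_0,\hat P_j)$ put
$$H_\theta(\gamma)=\langle\mathrm{Id},b_\gamma\rangle_N-\tfrac\theta2\|b_\gamma\|_N^2.$$
Let $\tilde\gamma$ maximize $H_\theta$, and put $\tilde b=b_{\tilde\gamma}$ and $z=\mathrm{Id}-\theta\tilde b$. By first-order optimality, $\tilde\gamma$ maximizes $\int z(x)\cdot y\,d\gamma$. Linear programming duality gives numbers $c(x)$, $x\in\operatorname{supp}\hat P_0$, such that $\psi(y)=\max_x(z(x)\cdot y-c(x))$ satisfies $\hat P_0c+\hat P_j\psi=\langle z,\tilde b\rangle_N$. Define
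$$f(x)=\max_{|y|\le1}\big(x\cdot y-\tfrac\theta2|y|^2-\psi(y)\big).$$
Both $f$ and $\psi$ are convex and $2$-Lipschitz. At sample points $f\le c+\frac\theta2|\tilde b|^2$, so $\hat P_0f+\hat P_j\psi\le H_\theta(\tilde\gamma)$. Choosing $y=b_j(x)$ and using Jensen's inequality gives $P_0f+P_j\psi\ge h_j-\frac\theta2\|b_j\|^2$. By Step 1,
$$\max_\gamma H_\theta(\gamma)\ge h_j-\tfrac\theta2\|b_j\|^2-2\xi.$$

The function $H_\theta(\gamma)+\frac\theta2\|b_j\|^2$ is concave in $\gamma$ and affine in $\theta$. By the minimax theorem, a single $\gamma$ satisfies this bound for all $\theta$. At $\theta=0$ it gives $\operatorname{ex}(\gamma)\le4\xi\le\varepsilon$. At $\theta=1$ it gives $\|u_\gamma\|_N^2\le\|u_j\|^2+5\xi$. Consequently
$$\|\hat u_j\|_N^2\le\|u_j\|_N^2+6\xi.\tag{A.6}$$

*Step 4: Fields and weights.* By (A.5) and (A.6),
$$\|\hat u_j-u_j\|_N^2=\|\hat u_j\|_N^2-\|u_j\|_N^2-2\langle\hat u_j-u_j,u_j\rangle_N\le7\delta.$$
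Put $\hat G_{jl}=\langle\hat u_j,\hat u_l\rangle_N$. Expanding around $u_j,u_l$ gives $|\hat G_{jl}-G_{jl}|\le7\delta+6\delta+\xi\le14\delta$. For $a=\hat\lambda^\circ-\lambda^\circ$, optimality gives $a^\top\hat G\hat\lambda^\circ\le0\le a^\top G\lambda^\circ$. Hence
$$\kappa|a|_1^2\le a^\top Ga\le a^\top(G-\hat G)\hat\lambda^\circ\le14\delta|a|_1,$$
which is the bound on the weights. Since $|a|_1\le2$, we also have $\|\sum_ja_ju_j\|_N^2\le28\delta+4\xi\le29\delta$. Thus $\|\hat v^\circ-v^\circ\|_N\le(\sqrt7+\sqrt{29})\sqrt\delta$.

*Step 5: The projection.* It suffices to show $E\,W_2^2(b_\#\hat P_0,P^\circ)\le4\delta$. Step 1 and the triangle inequality then finish the proof, because $\sqrt7+\sqrt{29}+\sqrt5<11$.

Split $\operatorname{supp}P_0$ into $M$ Borel pieces, the $i$th lying in the $i$th subspace. On that piece, project $x+b(x)$ orthogonally onto the direction space, identify the latter isometrically with $\mathbb R^k$, and add $5ie_1$. Call the result $m(x)$. Then
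$$(x-x')\cdot(b(x)-b(x'))\le4|m(x)-m(x')|^2.\tag{A.7}$$
Indeed, within a piece the left side is at most $|x-x'|\,|m(x)-m(x')|-|x-x'|^2$. Across pieces it is at most $4$, while $|m(x)-m(x')|\ge1$.

Match two independent $P_0$-samples of size $N_0$ so as to minimize the mean squared distance between their images under $m$. Let $(X,X')$ be a uniformly chosen matched pair, in random order. It is exchangeable with marginals $P_0$. Write $[g]=g(X)-g(X')$. For a measure on a fixed bounded subset of $\mathbb R^k$, the expected squared $W_2$ distance to its empirical measure is $O(r_N)$ (Fournier and Guillin, 2015, Theorem 1). So $E|[m]|^2\le\varepsilon/2$ if $C$ is large.

Given $(X,X')$, draw $Y$ from $(\gamma_j)_{X'}$, and let $\gamma$ be the law of $(X,Y)$. Exchangeability gives
$$t_j:=\operatorname{ex}(\gamma)=\tfrac12E\big([\mathrm{Id}]\cdot[b_j]\big),\qquad\langle u_j-u_\gamma,u_j\rangle=\tfrac12E|[b_j]|^2-t_j.$$
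Since $b=\sum_j\lambda_j^\circ b_j$, (A.7) gives $\sum_j\lambda_j^\circ t_j\le\varepsilon$. Convexity of $W_2^2$ in each argument and (A.4) now yield
$$E\,W_2^2(b_\#\hat P_0,P^\circ)\le E|[b]|^2\le\sum_j\lambda_j^\circ E|[b_j]|^2\le2\varepsilon+4\omega(\varepsilon)\le4\delta.\qquad∎$$

### Proof of Proposition 3.4

We embed a discrete testing problem in a grid, in the spirit of Niles-Weed and Rigollet (2022). The priors follow the moment-matching method of Wu and Yang (2019).

*Step 1: A family of triples.* Put $L=\lceil\log N\rceil$, $K=2+32L^2$ and $m=\lceil300NK/L\rceil\asymp N\log N$. Choose $z_1,\dots,z_m$ in the unit ball of $\mathbb R^k\times\{0\}$ with mutual distances at least $\zeta=c_km^{-1/k}\le1$. Put $r^2=\Omega(\zeta^2/2)$. Then $\zeta^2/2\le r^2\le1$ and $r^2\asymp\rho_N$.

For $U\in[1,K]^m$ and $S=\sum_iU_i$, let $P_0=S^{-1}\sum_iU_i\delta_{z_i}$. Let $P_2$ be its translate by $-e_d$, and let
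$$P_1=S^{-1}\sum_i\big(\delta_{z_i+(1+r)e_d}+(U_i-1)\delta_{z_i+e_d}\big).$$
Write a coupled pair as $(z,z'+se_d)$. Every coupling $\gamma$ of $P_0$ with a control has
$$\operatorname{ex}(\gamma)=\tfrac12\int|z-z'|^2d\gamma\ge\tfrac12\zeta^2\gamma(z\ne z').$$
So the optimal plans are unique, $u_1(z_i)=(1+r/U_i)e_d$, $u_2=-e_d$, and $\kappa=\|u_1-u_2\|^2/4\ge1$. Moreover,
$$\langle u_\gamma-u_j,u_l\rangle=\int s\,(u_l(z)-u_l(z'))\cdot e_d\,d\gamma.$$
Since $z$ and $z'$ have the same law, we may subtract a constant from $s$. The integral thus vanishes unless $j=l=1$, when its absolute value is at most $r^2\gamma(z\ne z')$. Hence $\omega(t)\le r^2\min(1,2t/\zeta^2)\le\Omega(t)$, and the triple lies in $\mathcal M(k,\Omega)$.

With $A=m/S$ and $B=S^{-1}\sum_iU_i^{-1}$, the optimal weight is
$$\lambda_1^*=\ell(A,B):=\frac{2+rA}{4+4rA+r^2B}.$$
The last coordinate has standard deviation $r\,\ell(A,B)\sqrt{B-A^2}$ under $P_\pi$.

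*Step 2: Two priors.* No polynomial $q$ of degree at most $L$ satisfies $|q(x)-1/x|<1/16$ on $[2,K]$. Otherwise $|q|\le1$ there, and Markov's polynomial inequality gives $|q'|\le2L^2/(K-2)=1/16$. This contradicts $q(2)-q(4)>1/8$.

By Hahn–Banach and the Jordan decomposition, there are therefore probability measures $\nu_0,\nu_1$ on $[2,K]$ with equal moments up to order $L$ whose integrals of $1/x$ differ by at least $1/8$. For $\iota\in\{0,1\}$ define a probability measure on $[1,K]$ by
$$\mu_\iota f=f(1)+\int\frac{f(x)-f(1)}{x-1}\,d\nu_\iota(x).$$
Both $\mu_\iota$ have mean $2$ and variance at most $2K$, and their moments agree up to order $L$. The numbers $B_\iota=\frac12\int x^{-1}d\mu_\iota$ lie in $[\frac14,\frac12]$ and differ by at least $1/16$. Under prior $\iota$, draw the $U_i$ independently from $\mu_\iota$.

*Step 3: Separation.* By Chebyshev's inequality, $(A,B)=(\frac12,B_\iota)+O_P(\sqrt{K/m})$. The error is $o_P(r)$, because $k\ge3$ or $r=1$. The function $\ell$ is $O(r)$-Lipschitz on $[0,1]^2$, so $\lambda_1^*=\ell(\frac12,B_\iota)+o_P(r^2)$. These two centers differ by at least a constant times $r^2$.

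Likewise, the standard deviation equals $r\,\ell(\frac12,B_\iota)\sqrt{B_\iota-1/4}+o_P(r)$. The derivative of $B\mapsto\ell(\frac12,B)\sqrt{B-1/4}$ is at least $\frac29\cdot\frac78$ on $(\frac14,\frac12]$. So these centers differ by at least a constant times $r$. The standard deviation of a coordinate is $1$-Lipschitz in $W_2$.

*Step 4: Indistinguishability.* Put $\tau=2N/m$. Suppose that, given $U$, we observe independent Poisson processes with intensities $\tau SP_j$, $j=0,1,2$. Each has total intensity at least $2N$. With probability $1-o(1)$, uniformly in $U$, we can extract from them the three samples of size $N$.

The counts associated with site $i$ can be simulated from one Poisson variable of mean $V_i=3\tau(U_i-1)\le L/50$: split it uniformly into three parts and use three further independent Poisson$(\tau)$ variables. The first $L$ moments of $V_i$ agree under the two priors. Expanding the Poisson probabilities in powers of $V_i$ bounds the total variation distance between the two mixtures at one site by
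$$\sum_{p>L}\frac{(L/25)^p}{p!}\le\sum_{p>L}\exp(-2p)\le N^{-2}.$$
Sites are independent under each prior. The two laws of the data are therefore at total variation distance at most $mN^{-2}+o(1)=o(1)$.

For small $c$, an estimator violating either claimed bound would, by Step 3, give a test whose two error probabilities sum to at most $2/3+o(1)$. This contradicts Step 4. ∎

### Proof of Proposition 4.1

(a) Every coupling is a convex combination of the vertices of the transport polytope. The nonoptimal vertices have excess bounded away from zero. In a coupling of excess at most $t$, their total weight is therefore $O(t)$.

(b) Write $x=(a,z)$ and $y=(a',z')$. Let $F=\{a'<a\}$ if $p_j\circ T_j\ge p_0$, and $F=\{a'>a\}$ otherwise. Exactly one coupling $\gamma_j$ has $z'=T_j(z)$ and $\gamma_j(F)=0$, and it minimizes both parts of the cost. Because $\nabla\varphi_j$ is Lipschitz, $\varphi_j(z)+\varphi_j^*(z')-z\cdot z'\ge c|z'-T_j(z)|^2$. Hence
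$$\operatorname{ex}(\gamma)\ge c\int|z'-T_j(z)|^2d\gamma+\gamma(F).\tag{A.8}$$

The first coordinate $w$ of $u_l$ is either $(1-a)(p_l\circ T_l-p_0)/(1-p_0)$ or $a(p_l\circ T_l-p_0)/p_0$. It is thus Lipschitz in $z$. On $\{a'\ge a\}$ we have $w(a,z)a'=(w(1,z)-w(0,z))a+w(0,z)a'$. On $\{a'\le a\}$ we have $w(a,z)a'=w(1,z)a'$.

In the coefficient of $a'$, replace $z$ by $T_j^{-1}(z')$, using that $T_j^{-1}$ is Lipschitz. In the remaining coordinates of $u_l(x)\cdot y$, replace $z'$ by $T_j(z)$. This gives bounded functions $f,g$ with
$$u_l(x)\cdot y=f(x)+g(y)+O\big(|z'-T_j(z)|+\mathbf 1_F\big).$$
The terms $f$ and $g$ integrate to zero against $\gamma-\gamma_j$, and the remainder vanishes under $\gamma_j$. By (A.8), $\omega(t)=O(\sqrt t+t)$. Since $\omega$ is bounded, the claim follows. ∎
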